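# Damping Budgets of Grid-Forming Storage Networks: Sharp Limits and a Stiffness Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks how much damping $r$ droop-controlled grid-forming storage units can deliver to all oscillation modes together, over every choice of droop gains. The setting is the reduced model of Chatterjee et al., with a symmetric network matrix, an angle reference, and no generator damping. Suppose that locking the inverter angles stiffens the network by a factor of at most $s^2$. For $s\le3$, the supremum of $\sum_j\arcsin\zeta_j$, where the $\zeta_j$ are the modal damping ratios, is exactly $r\arcsin\frac{s-1}{2}$. For $s>3$, if couplings of either sign are allowed, the supremum grows exponentially in $r$, and its base is identified as a conformal modulus. Two further sharp bounds are derived. One uses only the frequencies at the two ends of the root loci, and the other needs no angle reference.

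## I. Introduction

Embedded storage architectures replace a few large storage plants by many smaller units, each interfaced through a grid-forming inverter (GFM). One expected benefit is better damping of the inter-area oscillations among synchronous generators (SGs). Chatterjee et al. [1] studied this effect through eigenvalue sensitivities. They found that damping first improves and then deteriorates as the droop gain is lowered, and they gave necessary conditions for improvement. The reversal suggests that a storage network has only a finite amount of damping to offer. How large is this amount, and can a few well-tuned units spread it over many modes?

Previous works on power systems address other aspects of damping. Closed-form damping ratios are obtained in [2], [3] under a proportionality assumption that decouples the modes. Sufficient conditions for a prescribed damping are given in [4], [5]. Closer results come from mechanics, where a GFM behind a reactance corresponds to a dashpot behind a spring. For a single mode whose frequency rises by a factor $s<3$ when the dashpot is locked, the best damping ratio is $(s-1)/2$ [6]. For $s>3$ the mode can be overdamped [7]. For several dampers, Main and Krenk [8] give an approximate interpolation between the free and locked systems. Piron et al. [9] extend the single-mode rule under assumptions of small authority and low modal density. Engström [10] gives rigorous enclosures for related viscoelastic equations, which constrain one eigenvalue at a time. To our knowledge, sharp limits on the joint damping of coupled modes have not been available.

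This paper derives such limits for heterogeneous droop gains and inertias, with no weak-coupling approximation. For symmetric networks with an angle reference and undamped generators, we prove a sharp bound for every group of modes whenever the stiffness ratio is at most $9$ (Theorem 1). In that range the number of units must grow linearly with the number of well-damped modes. We then show that $9$ is an exact threshold among networks with couplings of either sign. Above it, $r$ units can damp exponentially many modes, and we determine the exponent (Theorem 2). We also give an exact multi-unit form of the single-mode rule (Theorem 3), and a bound that allows uniform generator damping and needs no angle reference (Theorem 4).

Section II collects two preliminary results, and Section III describes the model. Section IV contains the main results and their design implications. Section V gives two examples, and Section VI concludes.

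## II. Preliminaries

**Notations.** The imaginary unit is $\mathrm i$, and $C^H$ is the conjugate transpose of $C$. We write $\|\cdot\|$ and $\|\cdot\|_F$ for the spectral and Frobenius norms, and $\succ,\succeq$ for the definiteness orders. The numerical range is $\operatorname{nr}(C)=\{x^HCx:\|x\|=1\}$. Standard matrix inequalities are used as in [11]. For $s\ge1$, define the filled ellipse
$$\mathcal E_s=\{z\in\mathbb C:\ |z|+|1-z|\le s\}.$$
Every point within distance $\eta$ of $\mathcal E_s$ lies in $\mathcal E_{s+2\eta}$.

The numerical range of an oblique projection is such an ellipse [12]. We need a version for several eigenvalues.

**Proposition 1.** *Let $P=P^2\neq0$ have singular values $s_1\ge s_2\ge\cdots$. Let $Y$ have $k$ orthonormal columns, and suppose that $T=Y^HPY$ has nonzero eigenvalues $z_1,\dots,z_k$. Then*
$$\sum_{j=1}^k\big(|z_j|+|1-z_j|\big)\le\sum_{j=1}^ks_j .$$
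*In particular, $\operatorname{nr}(P)\subset\mathcal E_{s_1}$.*

*Proof.* Restrict $P$ to the invariant subspace $\operatorname{ran}Y+P\operatorname{ran}Y$. The restriction has rank $k$, so its trace norm is at most $s_1+\dots+s_k$. Relative to $\operatorname{ran}Y$ and its orthogonal complement in this subspace, it has the form $\begin{bmatrix}T&B\\C&T'\end{bmatrix}$ with $C$ surjective.

Idempotence gives $BC=T-T^2$ and $T'C=C(I-T)$. Since $T$ is invertible, $I-T$ vanishes on $\ker C$. Hence $T'$ has the same nonzero eigenvalues as $I-T$, with multiplicity. The trace norm of a block matrix is at least the sum of the trace norms of its diagonal blocks, and each of these is at least the sum of the moduli of the block's eigenvalues. This proves the inequality. The last claim follows from the case $k=1$ and from $0\in\mathcal E_{s_1}$. ∎

The closed unit disc lies in the interior of $\mathcal E_s$ exactly when $s>3$. The region between the unit circle and $\partial\mathcal E_s$ is then conformally equivalent to a unique annulus $1<|w|<\varrho(s)$. The modulus $\varrho$ is continuous and increasing. Comparison with the inscribed and circumscribed discs centered at $0$ gives
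$$\tfrac{s-1}{2}\le\varrho(s)\le\tfrac{s+1}{2}.$$

The next result is a case of the classical theory of Zolotarev's problem [13], [14].

**Proposition 2.** *Let $3<s<s'$.*

*(a) Every Blaschke product $\Theta$ of degree at most $r$ satisfies $|\Theta(z)|\le\varrho(s)^r$ at some $z\in\partial\mathcal E_s$.*

*(b) There are Blaschke products $\Theta_r$ of degree $r$, with real coefficients, $\Theta_r(0)=0$ and $\Theta_r(1)=-1$, such that $|\Theta_r|^{1/r}\to\varrho(s)$ uniformly on $\partial\mathcal E_{s'}$.*

*Proof.* See Appendix A. ∎

## III. System Description

### A. Generator, Inverter, and Network Models

Consider $n$ SGs and $r$ GFM storage units, with angle deviations $\delta_g$ and $\delta_i$. As in [1], the inverter measurement filters are neglected, and the linearized dynamics are
$$
M\ddot\delta_g+D\dot\delta_g=-K_{gg}\delta_g-K_{gi}\delta_i,\qquad
\dot\delta_i=-M_p(K_{ig}\delta_g+K_{ii}\delta_i).\tag{1}
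$$
The inertia matrix $M$ and the droop matrix $M_p$ are positive diagonal. The droop gains may differ between units, and $r$ may be smaller than $n$. Set
$$K=\begin{bmatrix}K_{gg}&K_{gi}\\K_{ig}&K_{ii}\end{bmatrix},\qquad K_0=K_{gg}-K_{gi}K_{ii}^{-1}K_{ig}.$$

**Assumption 1 (Network).** *$K$ is real symmetric, $K\succeq0$, and $K_{ii}\succ0$. Also $D=dM$ for some $d\ge0$.*

**Assumption 2 (Angle Reference, Undamped Generators).** *$K_0\succ0$ and $d=0$.*

Assumption 1 holds throughout. The condition $K_0\succ0$ is also imposed in [1], and corresponds to an infinite bus. Setting $d=0$ isolates the damping supplied by storage. We call a network *inductive* if $K$ is a Laplacian with nonnegative weights plus a nonnegative diagonal matrix.

### B. Stiffening Factors

As the droop gains tend to infinity, the inverter angles are free and the generators see the stiffness $K_0$. As the gains tend to zero, the inverter angles are locked and the generators see $K_{gg}$. The corresponding frequencies $\omega_j^{\rm free}$ and $\omega_j^{\rm lock}$ are the square roots of the eigenvalues of $M^{-1}K_0$ and $M^{-1}K_{gg}$.

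Under Assumption 2, the *stiffening factors* $s_1\ge\dots\ge s_n\ge1$ are the square roots of the eigenvalues of $K_0^{-1}K_{gg}$. We call $s_1^2$ the *stiffness ratio*. These numbers depend on $K$ alone. At most $r$ of them exceed $1$, since $K_{gg}-K_0$ has rank at most $r$.

### C. State-Space Representation and Oscillation Modes

Let $A$ be the state matrix of (1) for the state $(\delta_g,\dot\delta_g,\delta_i)$. A *mode* is an eigenvalue $\lambda=-\sigma+\mathrm i\beta$ of $A$ with $\beta>0$, counted with algebraic multiplicity. Its damping ratio and *damping angle* are
$$\zeta=\sigma/|\lambda|,\qquad\theta=\arcsin\zeta .$$
Thus $\lambda=\mathrm i|\lambda|e^{\mathrm i\theta}$. For $\zeta\le0.2$, the angle $\theta$ differs from $\zeta$ by less than one percent.

## IV. Main Results: Limits on Joint Damping

### A. Characterization of Groups of Modes

The first lemma extends the equality of kinetic and potential energy in an oscillatory mode [15] to a group of modes. Its first step is the standard neutrality argument for indefinite inner products [16].

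**Lemma 1 (Compression).** *Let $\lambda_1,\dots,\lambda_k$ be any $k$ of the modes. There exist an upper triangular $Z$ with this diagonal, an injective $X_g\in\mathbb C^{n\times k}$, and $V,W\in\mathbb C^{r\times k}$ such that*
$$R:=-(Z+Z^H+dI)=-V^HWZ\succeq0,\qquad Z^HX_g^HMX_gZ=I,\tag{2}$$
$$X_g^HK_0X_g=I-V^HV,\qquad X_g^H(K_{gg}-K_0)X_g=(V-W)^H(V-W).\tag{3}$$
*Under Assumption 2, moreover,*
$$T:=-Z^HZ^{-1}=I+RZ^{-1}=Y^HPY,\tag{4}$$
*where $Y^HY=I$ and $P$ is an idempotent with nonzero singular values $s_1,\dots,s_n$.*

*Proof.* Choose an invariant subspace of $A$ with the given eigenvalues. A basis has block rows $X_g$, $X_gZ$, $X_i$, where $Z$ represents the restriction of $A$. With $X=\begin{bmatrix}X_g\\X_i\end{bmatrix}$, invariance means
$$KX=-\begin{bmatrix}MX_g(Z^2+dZ)\\M_p^{-1}X_iZ\end{bmatrix}.\tag{5}$$
Put $\hat M=X_g^HMX_g$, $\hat R=X_i^HM_p^{-1}X_i$, and $F=\hat MZ+Z^H\hat M+d\hat M+\hat R$. By (5), $FZ=Z^H\hat MZ-X^HKX$. This is Hermitian, so $FZ=Z^HF$. The spectra of $Z$ and $Z^H$ are disjoint, and hence $F=0$.

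If $X_gx=0$, then $x^HFx=0$ gives $X_ix=0$, and $Fx=0$ then gives $X_gZx=0$. Thus $x=0$, so $X_g$ is injective. We can therefore choose the basis so that $X^HKX=Z^H\hat MZ=I$. A further unitary change makes $Z$ triangular. Now $Z^HFZ=0$ gives $R=Z^H\hat RZ\succeq0$.

Define
$$V=K_{ii}^{-1/2}(K_{ig}X_g+K_{ii}X_i),\qquad W=K_{ii}^{1/2}X_i .$$
By (5), $V^HW=-Z^H\hat R$, which completes (2). Completing the square in $X^HKX=I$ gives the first identity in (3). The second follows from $V-W=K_{ii}^{-1/2}K_{ig}X_g$.

Under Assumption 2 we have $K\succ0$. Take $Y=K^{1/2}X$ and $P=K^{1/2}\operatorname{diag}(I_n,0)K^{-1/2}$. By (5), $Y^HPY=-(Z^H)^2\hat M=-Z^HZ^{-1}$. The nonzero eigenvalues of $P^HP$ are those of $(K^{-1})_{gg}K_{gg}=K_0^{-1}K_{gg}$. ∎

In particular, $k\le n$ and $\operatorname{rank}R\le r$, and under Assumption 2 we have $\operatorname{nr}(T)\subset\mathcal E_{s_1}$. The next lemma is a converse.

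**Lemma 2 (Realization).** *Let $s>1$. Let $Z$ be real and invertible, with $-(Z+Z^\top)\succeq0$ of rank $r\ge1$ and $\operatorname{nr}(-Z^\top Z^{-1})\subset\mathcal E_s$. Then some system (1) with $r$ units satisfies Assumptions 1 and 2, has $M=I$, $M_p=I$ and $s_1\le s$, and has every eigenvalue of $Z$ as an eigenvalue, with at least the same multiplicity.*

*Proof.* See Appendix B. ∎

### B. The Damping Budget and Its Threshold

**Theorem 1 (Damping Budget).** *Suppose that Assumption 2 holds and $s_1\le3$. For all inertias and droop gains, any $k$ modes satisfy*
$$\sum_{j=1}^k\theta_j\le\sum_{j=1}^k\arcsin\frac{s_j-1}{2}.\tag{6}$$
*For any prescribed factors in $(1,3)$, some inductive system has equality for its $k$ best-damped modes, for every $k$ at once.*

*Proof.* We may assume $s_1<3$. The boundary case follows by replacing $K_{gi},K_{ig}$ with $tK_{gi},tK_{ig}$ and letting $t\uparrow1$.

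Write $\Omega=-\mathrm iZ=S+\mathrm iR/2$, with $S$ Hermitian. Then $T=\Omega^H\Omega^{-1}$, and the eigenvalues $|\lambda_j|e^{\mathrm i\theta_j}$ of $\Omega$ lie in the open right half-plane.

We first show that $S\succ0$. Suppose that $(\Omega+t\Omega^H)x=\mathrm i\mu x$, with $0<t\le1$, $\mu$ real, and $\|x\|=1$. Multiplying by $x^H$ gives $x^HSx=0$ and $\mu=(1-t)b$, where $b=x^HRx/2$. The nonzero vector $y=\Omega x$ satisfies $y^Hx=-\mathrm ib$. Multiplying the eigenvalue equation by $y^H$ therefore gives
$$\|y\|^2+t\,y^HTy=(1-t)b^2\le(1-t)\|y\|^2 .$$
So $\operatorname{nr}(T)$ contains a real number at most $-1$. This contradicts $\operatorname{nr}(T)\subset\mathcal E_{s_1}$. Hence no eigenvalue of $\Omega+t\Omega^H$ meets the imaginary axis for $0\le t\le1$, and $t=1$ gives $S\succ0$.

Let $\tan\phi_1\ge\dots\ge\tan\phi_k$ be the eigenvalues of $G=\frac12S^{-1/2}RS^{-1/2}$, with $0\le\phi_j<\pi/2$. The $\phi_j$ are the phases of $\Omega$ in the sense of [17]. The eigenvalues of $S+\mathrm itR/2$ stay in the open right half-plane, and their product is $\det S\prod_j(1+\mathrm it\tan\phi_j)$. Following the argument of this product from $t=0$ to $t=1$ gives $\sum_j\theta_j=\sum_j\phi_j$.

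The matrix $T$ is similar to $(I-\mathrm iG)(I+\mathrm iG)^{-1}$, so its eigenvalues are $e^{-2\mathrm i\phi_j}$. Its restriction to an invariant subspace for the first $l$ of these is again a compression of $P$. Proposition 1 gives
$$\sum_{j\le l}(1+2\sin\phi_j)\le\sum_{j\le l}s_j,\qquad l=1,\dots,k.$$
Thus $(\sin\phi_j)_{j\le k}$ is weakly majorized by $((s_j-1)/2)_{j\le k}$. Since $\arcsin$ is increasing and convex on $[0,1]$, (6) follows.

For equality, use the classical single-mode optimum. Tie a generator of unit inertia to the reference with weight $1$, and to its own storage unit with weight $s^2-1$. With droop gain $s^{3/2}/(s^2-1)$, the characteristic polynomial is
$$(\lambda+\sqrt s)\big(\lambda^2+(s-1)\sqrt s\,\lambda+s\big),$$
so $\zeta=(s-1)/2$. Take one such pair for each $s=s_j$. ∎

For one mode, $s=3$ marks the onset of overdamping. For a network, it also marks a change in how damping scales with the number of units. Let $\mathcal B(r,s)$ be the supremum of the sum of all damping angles, taken over systems that satisfy Assumptions 1 and 2 and have $r$ units, any number of generators, and $s_1\le s$. These systems need not be inductive.

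**Theorem 2 (Threshold).** *(a) For $1<s\le3$,*
$$\mathcal B(r,s)=r\arcsin\frac{s-1}{2}.$$

*(b) For $s>3$,*
$$\lim_{r\to\infty}\mathcal B(r,s)^{1/r}=\varrho(s)>1 .$$

*(c) Fix $s>3$, $1<\varrho'<\varrho(s)$, and a band $0<\omega_-\le\omega_+$. For all large $r$, any list of at most $(\varrho')^r$ points of the open second quadrant, with moduli in this band, occurs among the modes of such a system with $M=I$ and $M_p=I$.*

*Proof.* Part (a) follows from Theorem 1, because at most $r$ factors exceed $1$. Part (c), applied to copies of one point, gives the lower bound in (b). It remains to prove the upper bound in (b), and (c).

*Upper bound.* Apply Lemma 1 to all the modes. The idea is to compute the pivots of $T-zI$ in two ways.

Write $R=BB^H$ with $B\in\mathbb C^{k\times r}$. Let $Z_j$ and $T_j$ be the leading $j\times j$ blocks of $Z$ and $T$. Let $B_j$ consist of the first $j$ rows of $B$, and let $b_j^H$ be row $j$. Triangularity gives $T_j=I+B_jB_j^HZ_j^{-1}$. Put $U_0=I$ and $U_j=I+B_j^HZ_j^{-1}B_j$. Then
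$$\det(T_j-zI)=(1-z)^{j-r}\det(U_j-zI).$$

By (2), $\|b_j\|^2=2\sigma_j$, and the last column of $Z_j$ above the diagonal is $-B_{j-1}b_j$. Block inversion gives
$$U_j=U_{j-1}\big(I+b_jb_j^H/\lambda_j\big)=U_{j-1}\big(I+(e^{-2\mathrm i\theta_j}-1)v_jv_j^H\big),$$
where $v_j$ is a unit vector with $b_j=\|b_j\|v_j$. This is the Livšic–Potapov factorization [18], and it shows that every $U_j$ is unitary. The rank-one determinant formula now gives
$$\frac{\det(T_j-zI)}{\det(T_{j-1}-zI)}-(1-z)=(1-z)(e^{-2\mathrm i\theta_j}-1)\,g_j(z),\tag{7}$$
where $g_j(z)=v_j^H(U_{j-1}-zI)^{-1}U_{j-1}v_j$.

The function $g_j$ is a convex combination of at most $r$ functions $u/(u-z)$ with $|u|=1$. Its real part exceeds $1/2$ in the unit disc, and equals $1/2$ on the circle away from the poles. Hence $1-1/g_j$ is a Blaschke product of degree at most $r$. Fix $\eta>0$. By Proposition 2(a), there is a point $z\in\partial\mathcal E_{s+2\eta}$, depending on $j$, with
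$$|g_j(z)|\ge\big(1+\varrho(s+2\eta)^r\big)^{-1}.$$
At this point $|1-z|\ge1$. Also $\|(T_{j-1}-zI)^{-1}\|\le1/\eta$, because $\operatorname{nr}(T_{j-1})\subset\mathcal E_s$.

Put $N=I-T$. By the Schur complement formula, the left side of (7) equals
$$-N_{jj}-N_{j,<j}(T_{j-1}-zI)^{-1}N_{<j,j}.$$
Since $|e^{-2\mathrm i\theta_j}-1|=2\zeta_j$, we obtain
$$2\zeta_j\le\big(1+\varrho(s+2\eta)^r\big)\Big(|N_{jj}|+\frac{\|N_{j,<j}\|^2+\|N_{<j,j}\|^2}{2\eta}\Big).$$
The matrix $N$ has rank at most $r$ and norm at most $1+s$. Summing over $j$ gives
$$2\sum_j\zeta_j\le r\big(1+\varrho(s+2\eta)^r\big)\Big(1+s+\frac{(1+s)^2}{2\eta}\Big).$$
Now use $\theta_j\le\pi\zeta_j/2$, take $r$-th roots, let $r\to\infty$, and then let $\eta\to0$.

*Proof of (c).* We build an $r\times r$ block from a nearly extremal Blaschke product, and then attach the prescribed modes to it with almost no change in $T$.

Choose $3<s_*<s'<s$ with $\varrho(s_*)>\varrho'$. Take $\Theta_r$ from Proposition 2(b) for the pair $s_*<s'$, and set
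$$g=\frac1{1-\Theta_r},\qquad\epsilon=\max_{\partial\mathcal E_{s'}}|g| .$$
Then $\epsilon\,(\varrho')^r\to0$.

The equation $\Theta_r=1$ has $r$ distinct roots $u_l\neq1$ on the unit circle. Partial fractions give $g(z)=\sum_lw_lu_l/(u_l-z)$, where $w_l=1/|\Theta_r'(u_l)|>0$ and $\sum_lw_l=g(0)=1$. These data are symmetric under conjugation. So there are a real orthogonal $r\times r$ matrix $U$ with eigenvalues $u_l$, and a real unit vector $v$, such that $g(z)=v^\top(U-zI)^{-1}Uv$.

For $x\in\mathbb C^r$ let $f_x(z)=v^\top(zI-U)^{-1}x$. The map $x\mapsto f_x$ is injective, because the $u_l$ are distinct and every $w_l$ is positive. Let $\varpi$ be harmonic measure on $\partial\mathcal E_{s'}$ seen from infinity. It is symmetric under conjugation, so there is a real invertible matrix $C$ with
$$\|Cx\|^2=\epsilon^{-1}\int|f_x|^2\,d\varpi .$$
Evaluation at infinity gives $\int f_x\,d\varpi=0$ and $\int zf_x\,d\varpi=v^\top x$. Since $f_{Ux}=zf_x-v^\top x$, it follows that
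$$(Cx)^HCUx=\epsilon^{-1}\int z|f_x|^2\,d\varpi .$$
Therefore $T_a=CUC^{-1}$ has $\operatorname{nr}(T_a)\subset\mathcal E_{s'}$, and in particular $\|T_a\|\le2s$. From $f_{Uv}=-g$, and from the integral formula for $v^\top x$, we also get
$$\|CUv\|\le\sqrt\epsilon,\qquad\|v^\top C^{-1}\|\le s\sqrt\epsilon,\qquad|v^\top Uv|\le s\epsilon.\tag{8}$$
Set $Z_a=C(U-I)^{-1}C^\top$. Then $Z_a+Z_a^\top=-CC^\top$ and $I+C^\top Z_a^{-1}C=U$.

Let $\lambda_1,\dots,\lambda_m$ be the prescribed points, and put $h=(0,2\sqrt{\sigma_1},\dots,0,2\sqrt{\sigma_m})^\top$. Let $Z_b$ be block upper triangular, with diagonal blocks $|\lambda_l|\begin{bmatrix}0&1\\-1&-2\zeta_l\end{bmatrix}$ and with the blocks of $-hh^\top$ above them. Its eigenvalues are the $\lambda_l$ and their conjugates, and $Z_b+Z_b^\top=-hh^\top$. With $\tilde h=Z_b^{-\top}h$, taking traces gives
$$\|h\|^2=-2\operatorname{tr}Z_b\le4m\omega_+,\qquad\|\tilde h\|^2=-2\operatorname{tr}Z_b^{-1}\le4m/\omega_-.\tag{9}$$

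Finally, define
$$Z=\begin{bmatrix}Z_a&-Cvh^\top\\0&Z_b\end{bmatrix},\qquad B=\begin{bmatrix}C\\hv^\top\end{bmatrix}.$$
Then $-(Z+Z^\top)=BB^\top$ has rank $r$, and $B^\top Z^{-1}=\big[(U-I)C^{-1},\ Uv\tilde h^\top\big]$. Hence
$$-Z^\top Z^{-1}=I+BB^\top Z^{-1}=\begin{bmatrix}T_a&CUv\,\tilde h^\top\\h\,v^\top C^{-1}(T_a-I)&I+(v^\top Uv)\,h\tilde h^\top\end{bmatrix}.$$
By (8) and (9), this differs from $\operatorname{diag}(T_a,I)$ by $O(\sqrt{m\epsilon}+m\epsilon)$ in norm, with a constant depending only on $s$ and the band. The difference tends to zero uniformly for $m\le(\varrho')^r$. The numerical range of $\operatorname{diag}(T_a,I)$ lies in $\mathcal E_{s'}$. So $\operatorname{nr}(-Z^\top Z^{-1})\subset\mathcal E_s$ for large $r$, and Lemma 2 completes the proof. ∎

**Remark 1.** The upper bounds cover inductive networks, and part (a) is unchanged if the supremum is restricted to them. The construction in (c) may produce negative branch or shunt weights. We do not prove exponential growth for inductive networks.

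### C. Analytical Design Insights

Theorem 1 gives a quantitative reason for distributing storage over many sites.

**Corollary 1 (Number of Units).** *Suppose that Assumption 2 holds and $s_1\le s$, where $1<s\le3$. If some droop setting gives $k$ modes a damping ratio of at least $\zeta_*$, then*
$$r\ge\frac{k\arcsin\zeta_*}{\arcsin\frac{s-1}2}.$$

*Proof.* At most $r$ terms on the right of (6) are nonzero. ∎

The next bound holds on both sides of the threshold. It uses only the frequencies at the two ends of the root loci, and requires no pairing between them.

**Theorem 3 (End-Point Frequencies).** *Under Assumption 2, for all droop gains,*
$$1+2\sum_{\rm modes}\zeta_j\le\prod_{j=1}^n\frac{\omega_j^{\rm lock}}{\omega_j^{\rm free}}=\prod_{j=1}^ns_j.\tag{10}$$
*Any $\zeta_1,\dots,\zeta_n\in(0,1)$ are attained, with equality in (10), by an inductive chain with one storage unit.*

*Proof.* Both products equal $(\det K_{gg}/\det K_0)^{1/2}$. Apply Lemma 1 to all $k$ modes. By (2) and (3), $V^HW=I-T$ and $G:=I-VV^H\succ0$. It follows that
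$$X_g^HK_{gg}X_g=T^HT+W^HGW,\qquad(X_g^HK_0X_g)^{-1}=I+V^HG^{-1}V.$$
Put $F_1=G^{1/2}WT^{-1}$ and $F_2=G^{-1/2}V$. Interlacing, together with $s_j\ge1$ and $|\det T|=1$, gives
$$\prod_js_j^2\ge\frac{\det X_g^HK_{gg}X_g}{\det X_g^HK_0X_g}=\det(I+F_1^HF_1)\det(I+F_2^HF_2).$$

Let $L=F_2^HF_1=T^{-1}-I$. For each index set $J$, the Cauchy–Binet formula gives
$$|\det L_{JJ}|^2\le\det(F_1^HF_1)_{JJ}\,\det(F_2^HF_2)_{JJ}.$$
Expand $\det(I+F_1^HF_1)$ and $\det(I+F_2^HF_2)$ in principal minors and apply Cauchy–Schwarz. This yields $\prod_js_j\ge\sum_J|\det L_{JJ}|$.

The sum of $\det L_{JJ}$ over $J\subset\{j,\dots,k\}$ is a trailing principal minor of $T^{-1}=-ZZ^{-H}$. By triangularity it equals $\tau_j=\exp(2\mathrm i\sum_{l\ge j}\theta_l)$. So the sets with least element $j$ contribute at least $|\tau_j-\tau_{j+1}|=2\zeta_j$. The empty set contributes $1$. This proves (10).

For equality, write
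$$p(\lambda)=(\lambda+1)\prod_j(\lambda^2+2\zeta_j\lambda+1)=E(\lambda^2)+\lambda O(\lambda^2).$$
Since $p$ is Hurwitz, the Routh–Stieltjes expansion [19] has positive coefficients:
$$\frac{\lambda O}{E}=\frac\lambda{b_n}+\cfrac1{M_n\lambda+\cfrac1{\lambda/b_{n-1}+\cdots+\cfrac1{M_1\lambda+b_0/\lambda}}}.$$
Connect the reference, generators with inertias $M_1,\dots,M_n$, and the storage unit in a chain with weights $b_0,\dots,b_n$. The dynamic stiffness seen by the unit is $E/O$. With unit droop gain, the characteristic polynomial is therefore $p$.

Let $s=1+2\sum_j\zeta_j$. Since $p$ is palindromic, $E/O$ equals $s$ at infinity and $1/s$ at zero. These two values are $K_{ii}$ and $K_{ii}-K_{ig}K_{gg}^{-1}K_{gi}$. Their ratio is $\det K_{gg}/\det K_0$, which thus equals $s^2$. ∎

For $r=1$, (10) also follows from Vieta's formulas and Cauchy–Schwarz, in the manner of Fano's matching bounds [20]. The new content is its validity for any number of interacting units.

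Without an infinite bus, $K_0$ is singular and the stiffening factors are undefined. An additive budget still holds. Let $\nu_1\ge\dots\ge\nu_n\ge0$ be the eigenvalues of $M^{-1}(K_{gg}-K_0)$. At most $r$ of them are nonzero.

**Theorem 4 (No Angle Reference).** *Under Assumption 1 alone, for all droop gains, any $k$ modes satisfy*
$$\sum_{j=1}^k(2\sigma_j-d)\Big(\beta_j-\frac d2\Big)\le\sum_{j=1}^k\nu_j.\tag{11}$$
*For $d=0$ and any prescribed positive $\nu_j$, some inductive system attains equality for every $k$.*

*Proof.* Put $a=VZ$ and $b=-WZ$. By (2), (3), and Ky Fan's maximum principle, $\sum_{j\le k}\nu_j\ge\|a+b\|_F^2$. Since $K_0\succeq0$, we have $\|V\|\le1$. Together with $V^Hb=R$, this gives $\|b\|_F^2\ge\operatorname{tr}R^2$.

Write $\operatorname{tr}(b^Ha)=\operatorname{tr}(RZ)=-x+\mathrm iy$. From (2),
$$2x=\operatorname{tr}R^2+d\operatorname{tr}R,\qquad y=\sum_j(2\sigma_j-d)\beta_j,\qquad\operatorname{tr}R=\sum_j(2\sigma_j-d).$$
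Also $\|a\|_F^2+\frac12\|b\|_F^2\ge\sqrt{2(x^2+y^2)}\ge x+y$. Therefore
$$\|a+b\|_F^2\ge x+y+\tfrac12\operatorname{tr}R^2-2x=y-\tfrac d2\operatorname{tr}R,$$
which is (11).

For equality, take separate generator–storage pairs with unit inertia, tie weight $\nu_j$, and droop gain $\sqrt{2/\nu_j}$. Pair $j$ has $\sigma_j=\beta_j=\sqrt{\nu_j/2}$. ∎

**Remark 2.** The right sides of (6), (10), and (11) do not involve $M_p$. A damping specification that violates an applicable bound cannot be met by retuning droop. It requires a change in the network, such as more storage sites or stronger connections.

## V. Numerical Examples

Both examples are closed-form calculations in normalized units.

First, consider the chain of Theorem 3 with two generators, unit droop gain, and
$$b_0=\tfrac{73}{25},\quad b_1=\tfrac{146}{169},\quad b_2=2,\quad M_1=\tfrac{5329}{1300},\quad M_2=\tfrac{16}{13}.$$
Its free frequencies are $0.642$ and $1.101$. Locking the inverter multiplies each by exactly $\sqrt2$. Applied mode by mode, the classical rule predicts a maximum damping ratio of $(\sqrt2-1)/2=20.7\%$. The characteristic polynomial, however, is $(\lambda+1)(\lambda^2+\lambda/2+1)^2$, so both modes have $25\%$ damping. The mode-by-mode rule is therefore not an upper bound, even after summation. Here (10) holds with equality. Since $s_1=2$, (6) allows a total angle of $30^\circ$, of which the chain attains $28.96^\circ$.

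Second, suppose that $s_1\le1.6$ and that fifteen modes must each reach $10\%$ damping. Corollary 1 gives $r\ge4.93$, so four units cannot suffice in any system satisfying its hypotheses. Five units suffice in a suitable network: take five chains from Theorem 3, each with three generators and $\zeta_j=0.1$.

## VI. Conclusions

This paper determined limits on the total damping that droop-controlled storage can supply in the reduced model of [1]. With an angle reference and undamped generators, the limit is linear in the number of units up to stiffness ratio $9$, and it is sharp for inductive networks. Above that ratio, the limit over all symmetric networks is exponential, with a conformal modulus as its base. Whether inductive networks admit exponential growth remains open. Nonsymmetric network matrices, nonuniform generator damping, and inverter virtual inertia are outside the analysis.

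## Appendix A: Proof of Proposition 2

The Green function of the exterior of the unit disc is $\log|b_p(z)|$, where $b_p(z)=(1-\bar pz)/(z-p)$ for $|p|>1$, and $b_\infty(z)=z$. It is symmetric in $z$ and $p$. We use the Green equilibrium measure of $\partial\mathcal E_s$ [14, Sec. II.5]. This is a probability measure $\mu$ on $\partial\mathcal E_s$ such that
$$\int\log|b_p(z)|\,d\mu(z)\le\log\varrho(s)\qquad(1<|p|\le\infty),$$
with equality for $p$ outside $\mathcal E_s$. By uniqueness, $\mu$ is symmetric under conjugation.

(a) Up to a unimodular constant, $\Theta$ is a product of at most $r$ factors $b_p$. Hence $\int\log|\Theta|\,d\mu\le r\log\varrho(s)$, which gives the required point.

(b) Let $q=\lfloor(r-1)/2\rfloor$. Choose $p_1,\dots,p_q\in\partial\mathcal E_s$ whose empirical measures converge weakly to $\mu$ as $r\to\infty$. Set
$$\Theta_r(z)=\pm z^{r-2q}\prod_{l=1}^qb_{p_l}(z)\,b_{\bar p_l}(z),$$
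with the sign chosen so that $\Theta_r(1)=-1$. The kernel $\log|b_p(z)|$ is continuous on $\partial\mathcal E_s\times\partial\mathcal E_{s'}$. Therefore $r^{-1}\log|\Theta_r|\to\log\varrho(s)$ uniformly on $\partial\mathcal E_{s'}$. ∎

## Appendix B: Proof of Lemma 2

The first step adapts the factorization behind the dilation theorems of Ando [21] and Choi and Li [22]. Put $T=-Z^\top Z^{-1}$ and $N=I-T$. Each $w\in\operatorname{nr}(N)$ satisfies $|1-w|\le s-|w|$. Squaring gives $2s|w|\le s^2-1+2\operatorname{Re}w$. Hence
$$(s^2-1)I+N+N^\top+s(zN+\bar zN^\top)\succeq0\qquad(|z|=1).$$
The matrix Fejér–Riesz theorem [23] states that a positive semidefinite trigonometric matrix polynomial of degree one equals $(F_0+zF_1)^H(F_0+zF_1)$ on the unit circle, for some matrices $F_0,F_1$. With $V=F_0/s$ and $W=F_1$, we obtain
$$V^HW=N,\qquad s^2V^HV+W^HW\preceq(s^2-1)I+N+N^\top.\tag{12}$$

Stacking real and imaginary parts makes $V$ and $W$ real and preserves (12). Let $\Pi$ be the orthogonal projection onto $\operatorname{ran}V$. Since $V^\top$ is injective on $\operatorname{ran}V$, we have $\operatorname{rank}\Pi W=\operatorname{rank}N=r$. Let the columns of $Q$ be an orthonormal basis of $\operatorname{ran}\Pi W$. Replacing $V,W$ by $Q^\top V,Q^\top W$ again preserves (12). Both matrices now have $r$ rows and full row rank.

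The matrix $-(Z+Z^\top)=-V^\top WZ$ is positive semidefinite with range $\operatorname{ran}V^\top$. It therefore equals $V^\top M_pV$ for some $M_p\succ0$, and so $M_pV=-WZ$. Define
$$M=(ZZ^\top)^{-1},\quad K_{ii}=I,\quad K_{ig}=V-W,\quad K_{gg}=I-N-N^\top+W^\top W .$$
With $X=\begin{bmatrix}I\\W\end{bmatrix}$, direct multiplication gives
$$KX=\begin{bmatrix}T^\top\\V\end{bmatrix}=-\begin{bmatrix}MZ^2\\M_p^{-1}WZ\end{bmatrix}.$$
This is (5) with $d=0$, so $A$ acts as $Z$ on an invariant subspace.

Here $K_0=I-V^\top V$, and the inequality in (12) reads $K_{gi}K_{ig}\preceq(s^2-1)K_0$. Thus $K_0\succeq0$ and $K_{gg}\preceq s^2K_0$. If $K_0x=0$, then $K_{ig}x=0$ and $K_{gg}x=0$. This gives $Tx=X^\top K\begin{bmatrix}x\\0\end{bmatrix}=0$, so $x=0$. Hence $K_0\succ0$ and $s_1\le s$.

The matrices $M$ and $M_p$ need not yet be diagonal. The substitution $\delta_g=M^{-1/2}\tilde\delta_g$, $\delta_i=M_p^{1/2}\tilde\delta_i$ turns both into identity matrices. It changes $K$ by a block diagonal congruence, and preserves the eigenvalues of $A$ and the stiffening factors. ∎
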